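# A Short Proof of Asymptotic Normality for Reduced-Rank Multiple Quantile Regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** Lian, Zhao and Ma (2019) estimate several linear conditional quantiles jointly by the generalized method of moments (GMM), under a rank constraint on the slope matrix. We give a short, self-contained proof of their main asymptotic normality theorem. Because the quantile score is a monotone map, one weighted integral controls its fluctuations over the whole parameter space, and no empirical process theory is needed. Second moments of the covariates suffice. We make explicit three requirements absent from the published statement: the true parameter is interior, the working rank is the true rank unless the constraint is vacuous, and the moments identify the parameter. The statement is false if any of these is dropped. The third holds automatically for the estimator recommended in that paper.

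**Key words and phrases:** Asymptotic normality; Generalized method of moments; Identification; Monotone map; Quantile regression; Reduced-rank regression.

## 1. Introduction

Linear quantile regression (Koenker and Bassett, 1978) is often run at several levels, and relating the levels can improve efficiency. Zou and Yuan (2008) require the slopes to agree. Lian, Zhao and Ma (2019), hereafter LZM, require only that the slope matrix have low rank, in the spirit of Anderson (1951). Their main result, Theorem 4, gives the normal limit of a family of rank-constrained GMM estimators. The criterion is discontinuous and nonconvex, and LZM use empirical process theory for this reason.

The standard argument for such a criterion, as in Pakes and Pollard (1989), needs a uniform law of large numbers for consistency and stochastic equicontinuity for the rate. Both are usually derived from entropy bounds. The earlier approach of Huber (1967) instead subdivides a neighborhood of the parameter into cubes of varying sizes. The constraint is then treated by the theory of overparameterized models (Shapiro, 1986), or by a reparameterization (Bura et al., 2017). Feng, Lian and Zhu (2016) use the former for a closely related empirical likelihood estimator. Convexity gives much shorter proofs for minimizers of convex losses (Pollard, 1991; Hjort and Pollard, 2011; Brunel, 2025), but it does not localize the minimizer of a nonconvex GMM criterion.

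We replace both uniform convergence results by one lemma. If a monotone map is far from a Lipschitz map at one point, then it is far from it on average over a ball around that point. A uniform bound therefore follows from a bound on an integral, and the expectation of that integral involves only pointwise variances. There are no nets, brackets, maximal inequalities or decompositions into shells. The root-$n$ rate then follows from the triangle inequality, and the limit from a Schur complement and the Pythagorean theorem.

Several ingredients are borrowed. The use of monotonicity for asymptotic linearity goes back at least to Jurečková (1969). Bounding a monotone map by its local averages is familiar in optimal transport; see Goldman, Huesmann and Otto (2019, Lemma 2.9) and Gutiérrez and Montanari (2021, Lemma 4.1). Our lemma is a global version of the type of ratio bound in Huber (1967, Lemma 3), and our final comparison of quadratic forms follows Pakes and Pollard (1989). Our contribution is to apply the averaging bound to the score at all scales at once. We prove everything we use from these sources.

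Section 2 defines the estimators. Section 3 states the results, and shows why the published hypotheses must be supplemented. Section 4 is a discussion. All proofs are in the Supplementary Material below, where Sections S1 and S2 contain the entire proof of the main theorem.

## 2. Methods

Let $(X_i,Y_i)$, $i=1,\ldots,n$, be independent copies of $(X,Y)$, with $X\in R^p$. Put $Z=(1,X^{\mathrm T})^{\mathrm T}$ and $q=p+1$, and fix $0<\tau_1<\cdots<\tau_K<1$. We write $\theta=(\theta_1^{\mathrm T},\ldots,\theta_K^{\mathrm T})^{\mathrm T}$ with $\theta_k=(a_k,\beta_k^{\mathrm T})^{\mathrm T}$, and identify $\theta$ with $(a,B)$, where $B=(\beta_1,\ldots,\beta_K)$. The true value is $\theta_0=(a_0,B_0)$. Given $X$, the error $\epsilon_k=Y-Z^{\mathrm T}\theta_{0k}$ has distribution function $F_k(\cdot|X)$ and density $f_k(\cdot|X)$, and $F_k(0|X)=\tau_k$.

Let $\psi(\theta)$ have entries $\tau_k-I(Y\le Z^{\mathrm T}\theta_k)$. Given $X$, the vector $\psi(\theta_0)$ has mean zero and positive definite covariance $V$, where $V_{jk}=\min(\tau_j,\tau_k)-\tau_j\tau_k$. Let $\mathbf f=\mathrm{diag}\{f_k(0|X)\}$, and let $\mathbf f^*=\mathrm{diag}\{f_k^*(X)\}$ be a nonnegative working model for it. Define

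$$
H=(\mathbf f^*\otimes Z)V^{-1},\qquad W=\{E(HVH^{\mathrm T})\}^{-1},\qquad
m_n(\theta)=n^{-1/2}W^{1/2}\sum_{i=1}^nH_i\psi_i(\theta).
$$

For $W$ to be defined, $E(HVH^{\mathrm T})$ must be finite and nonsingular, which we assume throughout. Finiteness is equivalent to $E(f_k^{*2}\|Z\|^2)<\infty$ for all $k$.

For a parameter space $\Theta$, let $\Theta_r=\{\theta\in\Theta:\mathrm{rank}(B)\le r\}$. The estimator (2.8) of LZM minimizes $\|m_n\|^2$ over $\Theta_r$. We allow any measurable $\hat\theta\in\Theta_r$ with

$$
\|m_n(\hat\theta)\|^2\le\inf_{\theta\in\Theta_r}\|m_n(\theta)\|^2+o_p(1).\tag{2.1}
$$

The choice $\mathbf f^*=I_K$ gives the GMM reduced-rank (GMMRR) estimator, which LZM recommend. The choice $\mathbf f^*=\mathbf f$ gives their optimal estimator. They also study the check-loss estimator $\tilde\theta$, which minimizes $\sum_{k,i}\rho_{\tau_k}(Y_i-Z_i^{\mathrm T}\theta_k)$ over $\Theta_r$, where $\rho_\tau(y)=y\{\tau-I(y\le0)\}$.

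## 3. Theoretical Results

### 3.1 Regularity conditions

The first four conditions are implied by those of LZM with the same labels. Their versions also require a bounded density derivative and a third moment.

**C1.** Each $f_k(y|x)$ is continuous in $y$ and bounded by a constant $\overline f$, and $f_k(0|x)\ge\underline f>0$.

**C2.** $E\|X\|^2<\infty$, and $C=E(ZZ^{\mathrm T})$ is positive definite.

**C3.** $\Theta$ is compact and contains $\theta_0$.

**C4.** $\mathrm{rank}(B_0)\le r\le\min(p,K)$.

Write $B_0=DA$, with $D\in R^{p\times r}$ and $A\in R^{r\times K}$. Let $\Delta$ be the Jacobian of $(a,D,A)\mapsto\theta$ at this point. Its column space is

$$
\mathcal T=\{(\dot a,\ \dot DA+D\dot A):\ \dot a\in R^K,\ \dot D\in R^{p\times r},\ \dot A\in R^{r\times K}\}.
$$

We also set

$$
g(\theta)=W^{1/2}E\{H\psi(\theta)\},\quad G=E\{H(\mathbf f\otimes Z^{\mathrm T})\},\quad \Gamma=W^{1/2}G,\quad U=E(\mathbf f\otimes ZZ^{\mathrm T}).
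$$

The remaining conditions are not listed by LZM. Section 3.3 explains why they are needed.

**C5.** (a) $\Theta$ contains every $\theta$ near $\theta_0$ with $\mathrm{rank}(B)\le r$. (b) Either $\mathrm{rank}(B_0)=r$, or $r=\min(p,K)$ and the factorization is chosen so that $\Delta$ has full row rank.

**C6.** $\Gamma t\ne0$ for every nonzero $t\in\mathcal T$.

**C7.** $\theta_0$ is the only zero of $g$ in $\Theta_r$.

The second case of C5(b) is the unconstrained problem, where one can take $D=I_p$ or $A=I_K$. Conditions C6 and C7 are the usual local and global identification conditions of GMM.

### 3.2 Limit distributions under the rank constraint

A superscript $+$ denotes the Moore–Penrose inverse.

**Theorem 1.** *Assume C1–C5, and let $\hat\theta$ satisfy (2.1).*

*(i) Suppose that C6 holds, and that either C7 holds or $\hat\theta$ is consistent. Then $\sqrt n(\hat\theta-\theta_0)=\Delta(\Gamma\Delta)^+m_n(\theta_0)+o_p(1)$, and*

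$$
\sqrt n(\hat\theta-\theta_0)\xrightarrow{d}N(0,\Sigma),\qquad
\Sigma=\Delta(\Delta^{\mathrm T}G^{\mathrm T}WG\Delta)^+\Delta^{\mathrm T}.\tag{3.1}
$$

*(ii) For the GMMRR estimator, C6 and C7 always hold. Hence (3.1) holds, with*

$$
\Sigma=\Delta\{\Delta^{\mathrm T}U(V\otimes C)^{-1}U\Delta\}^+\Delta^{\mathrm T}.
$$

*(iii) For the optimal estimator, C6 always holds. Hence (3.1) holds if and only if $\hat\theta$ is consistent, and in particular under C7. Here*

$$
\Sigma=\Delta[\Delta^{\mathrm T}E\{(\mathbf f\otimes Z)V^{-1}(\mathbf f\otimes Z^{\mathrm T})\}\Delta]^+\Delta^{\mathrm T}.
$$

These three matrices are (3.4), (3.5) and (3.6) in Theorem 4 of LZM.

**Remark 1.** Replacing $W$ by a consistent estimator multiplies the criterion by $1+o_p(1)$, uniformly in $\theta$. The infimum in (2.1) is at most $\|m_n(\theta_0)\|^2=O_p(1)$. Thus a minimizer computed with estimated weights satisfies (2.1), and Theorem 1 applies to it.

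The same argument gives Theorem 3 of LZM, again under C5.

**Theorem 2.** *Under C1–C5, $\sqrt n(\tilde\theta-\theta_0)$ converges in distribution to a centered normal vector with covariance*

$$
U^{-1/2}P_\Phi U^{-1/2}(V\otimes C)U^{-1/2}P_\Phi U^{-1/2},
$$

*where $P_\Phi$ is the orthogonal projection onto the column space of $\Phi=U^{1/2}\Delta$.*

### 3.3 Why the additional conditions are needed

Condition C5(a) cannot be dropped. If $\Theta$ lies in the half-space $a_1\ge a_{01}$, then $\sqrt n(\hat a_1-a_{01})$ cannot have a centered normal limit with positive variance. The next result deals with the other conditions.

**Proposition 1.** *Assume C1–C4 and C5(a).*

*(a) If $\mathrm{rank}(B_0)<r<\min(p,K)$, then (3.1) fails for the GMMRR and optimal estimators, for every factorization of $B_0$.*

*(b) If C5(b) holds and C6 fails, then (3.1) fails for some estimator satisfying (2.1).*

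*(c) There is a model satisfying C5 and all the conditions of LZM in which the optimal estimator is inconsistent. In the same model, there is a bounded positive $\mathbf f^*$ for which C6 and C7 both fail, and (3.1) fails for every estimator satisfying (2.1).*

Parts (a) and (c) cover exact minimizers, so Theorem 4 of LZM cannot be proved under its literal hypotheses. The mechanisms are familiar from other settings. Chen and Fang (2018) study nonstandard limits when a rank falls below its bound, and Domínguez and Lobato (2004) show that optimal instruments can lose global identification.

## 4. Discussion

Apart from calculus and linear algebra, the proof of Theorem 1 uses the central limit theorem, Markov's inequality, Fubini's theorem and dominated convergence. It needs no separate consistency argument, because Lemma 1 holds on the whole space.

The supplement containing the original proofs was not available to us. Our comparison therefore rests on LZM's description of their method and on the standard arguments reviewed in Section 1. We have not revisited their efficiency comparisons or their theorem on rank selection.

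## Supplementary Material

### S1. Two lemmas

**Lemma 1.** *Assume C1 and C2. Fix $k$, and let $w=w(X)\ge0$ satisfy $E(w^2\|Z\|^2)<\infty$. For $u\in R^q$, put*

$$
S_n(u)=n^{-1/2}\sum_{i=1}^nw_iZ_i\{I(\epsilon_{ik}\le n^{-1/2}Z_i^{\mathrm T}u)-I(\epsilon_{ik}\le0)\},\qquad R_n(u)=S_n(u)-ES_n(u).
$$

*There are random variables $\delta_n=o_p(1)$ such that $\|R_n(u)\|\le\delta_n(1+\|u\|)$ for all $u\in R^q$.*

*Proof.* Define

$$
J_n=\int_{R^q}\frac{\|R_n(v)\|}{(1+\|v\|)^{q+1}}\,dv .
$$

By independence,

$$
E\|R_n(v)\|^2\le E\{w^2\|Z\|^2I(|\epsilon_k|\le n^{-1/2}|Z^{\mathrm T}v|)\}.
$$

The right side is bounded uniformly in $n$ and $v$. It tends to zero for each $v$, because $\mathrm{pr}(\epsilon_k=0)=0$. Since $(1+\|v\|)^{-q-1}$ is integrable, Fubini's theorem and dominated convergence give $EJ_n\to0$. Hence $J_n=o_p(1)$.

It remains to bound $R_n$ by $J_n$. The map $ES_n$ is Lipschitz with constant $L=\overline fE(w\|Z\|^2)$, which is finite by the Cauchy–Schwarz inequality. Moreover, $s\mapsto e^{\mathrm T}S_n(u+se)$ is nondecreasing for every $e\in R^q$, since each term $Z_i^{\mathrm T}e\,I\{\epsilon_{ik}\le n^{-1/2}Z_i^{\mathrm T}(u+se)\}$ is nondecreasing whatever the sign of $Z_i^{\mathrm T}e$. For $s>0$ and $\|e\|\le1$, these two facts give

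$$
e^{\mathrm T}R_n(u)\le\|R_n(u+se)\|+Ls .
$$

Integrate over the half of the unit ball on which the left side is nonnegative. With $\kappa=\int_{\|e\|\le1}\max(e_1,0)\,de>0$ and $\omega$ the volume of the unit ball, we get

$$
\kappa\|R_n(u)\|\le s^{-q}\int_{\|v-u\|\le s}\|R_n(v)\|\,dv+\omega Ls .
$$

Take $s=\eta(1+\|u\|)$ with $0<\eta\le1$. On the domain of integration, $1+\|v\|\le2(1+\|u\|)$. Therefore, for every $u$,

$$
\frac{\|R_n(u)\|}{1+\|u\|}\le\frac{2^{q+1}\eta^{-q}J_n+\omega L\eta}{\kappa}.
$$

Let $\delta_n$ be the infimum of the right side over $\eta$. Taking first $\eta$ small and then $n$ large shows that $\delta_n=o_p(1)$. ∎

**Lemma 2.** *Assume C5.*

*(a) If $\theta\in\Theta_r$ is near $\theta_0$, then $\theta-\theta_0=t+O(\|\theta-\theta_0\|^2)$ for some $t\in\mathcal T$.*

*(b) If $t\in\mathcal T$ is small, then $\theta-\theta_0=t+O(\|t\|^2)$ for some $\theta\in\Theta_r$.*

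*Proof.* In the second case of C5(b), the constraint is vacuous and $\mathcal T$ is the whole space. Otherwise, $D$ and $A$ have rank $r$. After fixed changes of basis in $R^p$ and $R^K$, we may assume $D=(I_r,0)^{\mathrm T}$ and $A=(I_r,0)$.

Partition $M=B-B_0$ into the corresponding four blocks. Then $\mathcal T$ is defined by $M_{22}=0$. For small $M$, block elimination shows that $\mathrm{rank}(B_0+M)\le r$ if and only if

$$
M_{22}=M_{21}(I_r+M_{11})^{-1}M_{12}.
$$

The right side is $O(\|M_{21}\|\|M_{12}\|)$. Replacing this block by zero proves (a), and the reverse replacement proves (b). ∎

### S2. Proof of Theorem 1

Put $\xi_n=m_n(\theta_0)$ and $\hat u=\sqrt n(\hat\theta-\theta_0)$. The central limit theorem gives $\xi_n\xrightarrow{d}N(0,I_{qK})$.

**Step 1: Expansion.** Given $X$, the $k$th entry of $\psi(\theta)$ has mean $\tau_k-F_k\{Z^{\mathrm T}(\theta_k-\theta_{0k})|X\}$. By C1 and $E(\|H\|\|Z\|)<\infty$, we may differentiate under the expectation. Thus $g$ is continuous, and $g(\theta_0+h)=-\Gamma h+o(\|h\|)$.

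The $j$th block of $W^{-1/2}\{m_n(\theta_0+n^{-1/2}u)-\xi_n\}$ is $-\sum_k(V^{-1})_{jk}S_n^{jk}(u_k)$, where $S_n^{jk}$ is the process in Lemma 1 with level $k$ and weight $w=f_j^*$. Applying the lemma to these $K^2$ processes gives a new $\delta_n=o_p(1)$ such that, for all $u\in R^{qK}$,

$$
\|m_n(\theta_0+n^{-1/2}u)-\xi_n-n^{1/2}g(\theta_0+n^{-1/2}u)\|\le\delta_n(1+\|u\|).\tag{S.1}
$$

In particular, uniformly for $u$ in bounded sets, and hence along any random sequence $u=O_p(1)$,

$$
m_n(\theta_0+n^{-1/2}u)=\xi_n-\Gamma u+o_p(1).\tag{S.2}
$$

This step uses only C1 and C2.

**Step 2: Rate.** By C6, $\|\Gamma t\|/\|t\|$ is bounded away from zero for nonzero $t\in\mathcal T$. Lemma 2(a) and the expansion of $g$ then give $c>0$ such that

$$
\|g(\theta)\|\ge c\|\theta-\theta_0\|\tag{S.3}
$$

for all $\theta\in\Theta_r$ near $\theta_0$. Under C7, continuity and compactness extend (S.3) to all of $\Theta_r$, with a smaller $c$. So under either C7 or consistency, (S.3) holds at $\hat\theta$ with probability tending to one.

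By (2.1), $\|m_n(\hat\theta)\|\le\|\xi_n\|+o_p(1)$. Combining this with (S.1) and (S.3) yields

$$
(c-\delta_n)\|\hat u\|\le2\|\xi_n\|+o_p(1).
$$

Hence $\hat u=O_p(1)$.

**Step 3: Projection.** Let $t_n=\Delta(\Gamma\Delta)^+\xi_n\in\mathcal T$. Then $\Gamma t_n$ is the orthogonal projection of $\xi_n$ onto $\Gamma\mathcal T$.

By Lemma 2(a), $\hat u=\hat t+o_p(1)$ with $\hat t\in\mathcal T$. By Lemma 2(b), with probability tending to one, $\Theta_r$ contains a point $\theta_0+n^{-1/2}\{t_n+o_p(1)\}$. Compare $\hat\theta$ with this point, using (2.1) and (S.2). The Pythagorean theorem gives

$$
\|\Gamma(\hat t-t_n)\|^2=\|\xi_n-\Gamma\hat t\|^2-\|\xi_n-\Gamma t_n\|^2\le o_p(1).
$$

By C6, $\hat u=t_n+o_p(1)$. Since $(\Gamma\Delta)^+\{(\Gamma\Delta)^+\}^{\mathrm T}=(\Delta^{\mathrm T}\Gamma^{\mathrm T}\Gamma\Delta)^+$, this proves (i).

**Step 4: The two special cases.** For $\mathbf f^*=I_K$, we have $H=V^{-1}\otimes Z$, $W=V\otimes C^{-1}$ and $G=(V^{-1}\otimes I_q)U$. The diagonal blocks of $U$ dominate $\underline fC$, so $\Gamma$ is nonsingular and C6 holds. Also $G^{\mathrm T}WG=U(V\otimes C)^{-1}U$.

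If $g(\theta_0+h)=0$, then $E\{\psi(\theta_0+h)\otimes Z\}=0$. Multiplying its $k$th block by $h_k^{\mathrm T}$ gives

$$
E\big[Z^{\mathrm T}h_k\{F_k(Z^{\mathrm T}h_k|X)-F_k(0|X)\}\big]=0.
$$

By C1, the integrand is positive wherever $Z^{\mathrm T}h_k\ne0$. Thus $h_k=0$ by C2. This proves C7, and hence (ii).

For $\mathbf f^*=\mathbf f$, we have $G=E\{(\mathbf f\otimes Z)V^{-1}(\mathbf f\otimes Z^{\mathrm T})\}=W^{-1}$. This matrix dominates $\lambda_{\min}(V^{-1})\underline f^2(I_K\otimes C)$, so C6 holds, and $G^{\mathrm T}WG=G$. Since (3.1) implies consistency, (iii) follows from (i). ∎

### S3. Proof of Theorem 2

Let $\zeta_n(u)=n^{-1/2}\sum_i\psi_i(\theta_0+n^{-1/2}u)\otimes Z_i$, so that $\zeta_n(0)\xrightarrow{d}N(0,V\otimes C)$. For $\mathbf f^*=I_K$, (S.2) says that $\zeta_n(u)=\zeta_n(0)-Uu+o_p(1)$, uniformly on bounded sets.

Let $\ell_n(u)$ be the check loss at $\theta_0+n^{-1/2}u$ minus its value at $\theta_0$. Integration along a segment gives, uniformly on bounded sets,

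$$
\ell_n(u)=-\int_0^1u^{\mathrm T}\zeta_n(su)\,ds=-u^{\mathrm T}\zeta_n(0)+\tfrac12u^{\mathrm T}Uu+o_p(1).
$$

For a large fixed sphere about zero and large $n$, $\ell_n$ is therefore positive on the sphere with probability arbitrarily close to one. By convexity and $\ell_n(0)=0$, it is then positive outside the sphere too. Since $\tilde u=\sqrt n(\tilde\theta-\theta_0)$ satisfies $\ell_n(\tilde u)\le0$, we obtain $\tilde u=O_p(1)$.

Now take $\Gamma=U^{1/2}$ and $\xi_n=U^{-1/2}\zeta_n(0)$. Then $2\ell_n(u)+\|\xi_n\|^2=\|\xi_n-\Gamma u\|^2+o_p(1)$, so Step 3 applies to this criterion. It gives

$$
\tilde u=\Delta\Phi^+\xi_n+o_p(1)=U^{-1/2}P_\Phi U^{-1/2}\zeta_n(0)+o_p(1).\qquad∎
$$

### S4. Proof of Proposition 1

Let $P$ be the orthogonal projection onto $\Gamma\mathcal T$, and suppose that (3.1) holds. The range of $\Sigma$ lies in $\mathcal T$, so $\hat u=O_p(1)$ and its distance from $\mathcal T$ is $o_p(1)$. By (S.2), $\|m_n(\hat\theta)\|\ge\|(I-P)\xi_n\|-o_p(1)$.

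Consequently, if $\theta_n\in\Theta_r$ and $(\xi_n,m_n(\theta_n))\xrightarrow{d}(\xi,\xi')$, then (2.1) forces

$$
\|\xi'\|\ge\|(I-P)\xi\|\quad\text{almost surely}.\tag{S.4}
$$

**(a)** Since $r<\min(p,K)$, there are unit vectors $x$ and $y$ with $x^{\mathrm T}D=0$ and $Ay=0$. Put $v=(0,xy^{\mathrm T})$. Every $(\dot a,M)\in\mathcal T$ has $x^{\mathrm T}My=0$, so $v\notin\mathcal T$. By Step 4, $\Gamma$ is nonsingular, so $(I-P)\Gamma v\ne0$.

Because $\mathrm{rank}(B_0)<r$, the point $\theta_n=\theta_0+n^{-1/2}v$ lies in $\Theta_r$ for large $n$. By (S.2), $\xi'=\xi-\Gamma v$. Then (S.4) fails whenever $\xi$ is near $\Gamma v$, an event of positive probability.

**(b)** Take $0\ne t\in\mathcal T$ with $\Gamma t=0$, and suppose that $\hat\theta$ satisfies (2.1) and (3.1). Lemma 2 gives an estimator in $\Theta_r$ of the form $\theta_0+n^{-1/2}\{\hat u+t+o_p(1)\}$. By (S.2), it also satisfies (2.1). Its limit distribution is $N(t,\Sigma)$.

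**(c)** Let $p=K=2$, $r=1$ and $(\tau_1,\tau_2)=(1/3,2/3)$, so that

$$
V^{-1}=\begin{pmatrix}6&-3\\-3&6\end{pmatrix}.
$$

Let $X\sim N(0,I_2)$, and let $\sigma$ be the sign of $X_1X_2$. The two signs are equally likely, and $E(X|\sigma)=0$. Given $X$, let $Y-X_1$ have distribution function $F_\sigma$, with the following values.

| $y$ | $0$ | $1/2$ | $1$ | $2$ |
|---|---|---|---|---|
| $12F_+(y)$ | 4 | 5 | 8 | 11 |
| $12F_-(y)$ | 4 | 7 | 8 | 9 |

Choose both densities to be smooth and positive, with Gaussian tails. Require $F_+'=5$ near $0$ and $F_+'=1$ near $1$, with these two values interchanged for $F_-'$. Then $a_0=(0,1)^{\mathrm T}$, and both columns of $B_0$ equal $(1,0)^{\mathrm T}$. With $\Theta$ a large closed ball, C5 and all the conditions of LZM hold.

Suppose that $\mathbf f^*$ depends on $X$ only through $\sigma$. Since $E(X|\sigma)=0$, a point $\theta'=(a',B_0)$ is a zero of $g$ exactly when

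$$
\mathbf f_+^*V^{-1}d_++\mathbf f_-^*V^{-1}d_-=0,\qquad d_\sigma=\{F_\sigma(a_k')-\tau_k\}_{k=1,2}.
$$

We exhibit such a point in each of two cases.

*The optimal estimator.* Here $\mathbf f_+^*=\mathrm{diag}(5,1)$ and $\mathbf f_-^*=\mathrm{diag}(1,5)$. At $a'=(1/2,2)^{\mathrm T}$, we have $12d_+=(1,3)^{\mathrm T}$ and $12d_-=(3,1)^{\mathrm T}$. The two terms are $\pm(-15,15)^{\mathrm T}/12$, and they cancel.

*A working model.* Take $\mathbf f_+^*=\mathrm{diag}(1,3)$ and $\mathbf f_-^*=\mathrm{diag}(3,1)$. At $a'=(s,1+s)^{\mathrm T}$ with small $s>0$, we have $d_+=s(5,1)^{\mathrm T}$ and $d_-=s(1,5)^{\mathrm T}$. The two terms are $\pm s(27,-27)^{\mathrm T}$, and they cancel. Thus $g$ vanishes on a segment starting at $\theta_0$, and C6 and C7 both fail.

In both cases, $(\xi_n,m_n(\theta'))$ has a centered normal limit. We claim that it is nondegenerate. The four thresholds $0,1,a_1',a_2'$ are distinct, so $(\psi(\theta_0),\psi(\theta'))$ has a nonsingular covariance given $X$. If $b^{\mathrm T}H\psi(\theta_0)+b'^{\mathrm T}H\psi(\theta')$ has variance zero, then $H^{\mathrm T}b=H^{\mathrm T}b'=0$ almost surely. This forces $b=b'=0$, because $E(HVH^{\mathrm T})$ is nonsingular.

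Finally, $\dim\mathcal T=5<6=qK$, so $P\ne I$. A nondegenerate normal pair then violates (S.4) with positive probability, and (3.1) fails in both cases. By Theorem 1(iii), the optimal estimator is inconsistent. ∎
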